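# The Exact Trade-off between Speed and Worst-Agent Error in Momentum-Accelerated Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider decentralized learning by $N$ agents on a fixed network with spectral gap $p$. Balu et al. bound each agent's consensus error under their momentum method, DMSGD, by a multiple of $\sqrt N$. We determine how far this dependence can be reduced when each agent's gradient is bounded. Among linear protocols that do not depend on $N$ and keep every agent's error within $N^{\theta+o(1)}$, the best consensus time is
$$\Theta\big(p^{-\kappa(\theta)}\big),\qquad \kappa(\theta)=\frac{\pi}{\pi+4\arcsin\sqrt\theta},\qquad 0\le\theta\le\tfrac12,$$
with absolute constants. The lower bound allows unlimited memory and time-varying averaging coefficients. A momentum method with one message per iteration attains it, using nearly the least possible memory. For DMSGD, we find the exact momentum threshold above which the error is polynomial in $N$, and show that its exponent tends to $1/2$ as the momentum tends to one.

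## 1. Introduction

Gossip on a network with spectral gap $p$ reduces disagreement on a time scale of $1/p$. Heavy-ball and Chebyshev iterations shorten this to $1/\sqrt p$ [3, 4], and many later methods build on them [5, 6, 7]. Balu et al. [1] bring the idea to deep learning with DMSGD. It applies momentum $\beta$ to both the local and the consensus variables, with weights $\omega$ and $1-\omega$.

Our focus is the *worst agent*, the subject of Proposition 1 in [1]. Without momentum, a maximum principle keeps every agent's error logarithmic in $N$ [2]. Momentum destroys that principle. The per-agent estimates we know for it pass through the Euclidean norm and pay a factor $\sqrt N$ [1, 8]. The same factor appears in bounds on negative load in second-order diffusion [9]. To our knowledge, it was not known how much of this factor is the price of acceleration.

**Table 1.** Speed $1-r$ and worst-agent exponent $\theta^*$ (Definition 2), for small $p$.

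| Method | Speed | Exponent | Memory |
|---|---|---|---|
| Gossip, decentralized SGD | $p$ | $0$ | 1 |
| Tuned heavy ball, Chebyshev [3, 4] | $\Theta(\sqrt p)$ | $\le 1/2$ | 2 |
| **Ladder momentum (this paper)** | $\ge p^{\kappa(\theta)}/30$ | $\le\theta$ | $O(\log\frac1p\log\log\frac1p)$ |
| **Every protocol (this paper)** | $\le 16p^{\kappa(\theta)}$ | if $\le\theta$ | any |
| **Every stationary protocol (this paper)** | $\le 8p\,(\frac5{1-2\theta})^{4m}$ | if $\le\theta<\frac12$ | $m$ |

**Our contributions.** We characterize the exponent of every convergent linear protocol through an explicit family of convex sets (Theorem 1 and Corollary 1). We then obtain the whole trade-off curve (Theorem 2) and show that bounded memory cannot attain its interior (Theorem 3). Finally, we quantify the roles of $\beta$ and $\omega$ in DMSGD (Theorem 4).

Several ingredients come from earlier work.

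- The angle $\arcsin(1-2\theta)$ and the reduction of a numerical range to pairs of points come from Liskevich and Perelmuter [10]; see also [11].
- Our ellipses are the $\ell^{1/\theta}$ spectra of regular trees [12], extended to non-integer degree.
- Designing iterations by conformal mapping is classical [13]. Eskenazis and Ivanisvili [14] use lens domains for polynomial inequalities on the cube.
- Geometric ladders of poles and zeros are standard approximations of fractional powers [15].

The new steps are a resolvent bound that uses the spectral gap sharply, and a converse for arbitrary polynomials on finite networks.

## 2. Problem Setup and Preliminaries

**Decentralized learning.** As in [1], parameters are scalars. Agent $j$ holds $x_k^j$ and computes a possibly stochastic gradient $g_k^j$. We stack these as $\mathbf x_k,\mathbf g_k$, write $\bar x_k$ for the average parameter, and set $\mathbf x_k=0$ for $k\le0$. Let $J=\mathbf 1\mathbf 1^T/N$ and $P=I-J$. The matrix norm $\|\cdot\|_\infty$ is the largest absolute row sum. Fix $\rho\in(0,1)$ and put $p=1-\rho$.

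**Assumption 1.** The mixing matrix $\Pi$ is symmetric and doubly stochastic, with $\|\Pi-J\|_2\le\rho$. We write $\mathcal W$ for the set of these matrices, of all sizes $N\ge2$.

**Assumption 2.** $|g_k^j|\le G$ for all $j,k$.

In [1], the constants bound the Euclidean norm of a stacked, penalized gradient. We normalize per agent so that different network sizes can be compared. We use no theorem of [1].

**Definition 1.** A *protocol* is a sequence of real polynomials $q_k$, with $\deg q_k\le k$, such that $q_k(1)$ has a finite nonzero limit. It may depend on $\rho$, but not on $N$ or $\Pi$. Its iterates with step size $\alpha$ are
$$\mathbf x_{k+1}=-\alpha\sum_{l=0}^kq_{k-l}(\Pi)\,\mathbf g_l.\tag{1}$$

A protocol also defines the averaging scheme $\mathbf y\mapsto q_k(\Pi)\mathbf y$. Every linear averaging scheme with predetermined scalar coefficients has this form, including time-varying and restarted ones.

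**Definition 2.** The *rate* is $r=\limsup_k\max_{[-\rho,\rho]}|q_k|^{1/k}$. The protocol is *convergent* if $r<1$, and its consensus time is then $1/(1-r)$. Its *overshoot* and *exponent* are
$$\Gamma(\Pi)=\sup_k\|q_k(\Pi)P\|_\infty,\qquad \theta^*=\inf\Big\{\theta\ge0:\ \sup_{\Pi\in\mathcal W}N^{-\theta}\Gamma(\Pi)<\infty\Big\}.$$

For a convergent protocol and $r_1\in(r,1)$, the Euclidean estimate is
$$\|q_k(\Pi)P\|_\infty\le\sqrt N\,\|q_k(\Pi)P\|_2\le C\sqrt N\,r_1^k.\tag{2}$$
Thus $\theta^*\le1/2$. Throughout, constants $C$ are independent of $N$, $\Pi$ and $k$.

**Stationary protocols.** A protocol is *stationary with memory $m$* if it is generated by
$$\mathbf x_{k+1}=\sum_{l=0}^{m-1}(A_lI+B_l\Pi)\mathbf x_{k-l}-\alpha\mathbf g_k .$$
Equivalently,
$$\sum_kq_k(\lambda)w^k=\frac1{\chi(w,\lambda)},\qquad\chi(w,\lambda)=1-\sum_{l=0}^{m-1}(A_l+B_l\lambda)w^{l+1}.\tag{3}$$
DMSGD has memory 2:
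$$\mathbf x_{k+1}=\Pi\mathbf x_k-\alpha\mathbf g_k+\beta(\omega I+(1-\omega)\Pi)(\mathbf x_k-\mathbf x_{k-1}).$$

**Notation.** The open unit disc is $\mathbb D$. To each $\theta\in[0,1/2]$ we attach
$$a=1-2\theta,\quad\gamma=\arcsin a,\quad\delta=1-\frac{2\gamma}\pi=\frac4\pi\arcsin\sqrt\theta,\quad\kappa=\frac1{1+\delta}.$$

## 3. Proposed Algorithm

Heavy ball has one momentum time scale. Our method uses a geometric ladder of time scales, which acts like a fraction $\delta$ of a momentum step. Given $p$ and $\theta$, set
$$L=e+\log\tfrac1p,\quad\delta'=\frac{\delta L}{L+1},\quad\varepsilon=p^{1/(1+\delta')},\quad n=\big\lceil\log\tfrac1\varepsilon\,\log L\big\rceil,\quad h=\tfrac1n\log\tfrac1\varepsilon,$$
$$Q_1(u)=\prod_{l=1}^n(u+e^{-lh}),\qquad Q_2(u)=\prod_{l=1}^n(u+e^{-(l-\delta')h}).$$
With $u=1-w$, define
$$\chi(w,\lambda)=\frac1{Q_1(1)}\Big[uQ_1(u)+\frac{1-\lambda}{10}(1-u^2)Q_2(u)\Big].\tag{4}$$
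This has the form (3), with $m=n+2\le3+L\log L$.

> **Algorithm 1: Ladder momentum**
>
> **Input:** $\Pi,p,\theta,\alpha$. Read $A_l,B_l$ from (3) and (4).
>
> For $k=0,1,\dots$ and each agent $j$:
>
> 1. **Consensus step:** $v_k^j=\sum_l\pi_{jl}x_k^l$.
> 2. **Momentum step:** $z_k^j=\sum_{l=0}^{m-1}(A_lx_{k-l}^j+B_lv_{k-l}^j)$.
> 3. **Local gradient step:** $x_{k+1}^j=z_k^j-\alpha g_k^j$.

As in DMSGD, each agent combines its own past local and consensus variables. No extra communication is needed.

## 4. Convergence Analysis

Complete proofs are in the supplementary materials.

**Consensus.** We first check that $\theta^*$ measures the worst agent's error during learning.

**Proposition 1.** *For a convergent protocol, let $\mathcal E(\Pi)$ be the supremum of $|x_k^j-\bar x_k|/(\alpha G)$ over $j$, $k$ and all gradients satisfying Assumption 2. Then*
$$\tfrac12\Gamma(\Pi)\le\mathcal E(\Pi)\le C\big(1+\Gamma(\Pi)\log N\big).$$
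*The lower bound already holds for exact gradients of fixed smooth, convex, coercive losses.*

**Spectral regions.** For $0<\theta\le1/2$ and $\tau=1/\cosh s\in(0,1]$, with $s\ge0$, let $E^\theta_\tau\subset\mathbb C$ be the filled ellipse with foci $\pm\tau$ and semi-axes $\tau\cosh as$ and $\tau\sinh as$. Put $E_0^\theta=\{0\}$ and
$$K_\theta=\bigcup_{0\le\tau\le\rho}E^\theta_\tau .$$
In particular, $K_{1/2}=[-\rho,\rho]$. We also need the lens with vertices $\pm1$ and half-angle $\gamma$:
$$\Lambda_\gamma=\{\pm1\}\cup\Big\{\lambda:\Big|\arg\frac{1-\lambda}{1+\lambda}\Big|\le\gamma\Big\}.$$

**Lemma 1.** *Let $0<\theta<1/2$.*

*(i) The sets $\mathcal C_\theta=\{(\tau,\lambda):0\le\tau\le1,\ \lambda\in E_\tau^\theta\}$ and $K_\theta$ are compact and convex.*

*(ii) $K_{\theta'}\subset\operatorname{int}K_\theta$ for $\theta<\theta'\le1/2$, and $\bigcup_{\theta>0}K_\theta=\mathbb D$.*

*(iii) $\rho\Lambda_\gamma\subset K_\theta\subset\{\lambda\in\mathbb D:|\arg(1-\lambda)|<\gamma\}$.*

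For a real polynomial $q$, write $\|q\|_{(\theta)}=\sup_{\Pi\in\mathcal W}N^{-\theta}\|q(\Pi)P\|_\infty$.

**Theorem 1.** *Let $0<\theta<\theta'<1/2$. There is $C=C(\rho,\theta,\theta')$ such that every real polynomial $q$ satisfies*
$$\|q\|_{(\theta')}\le C\max_{K_\theta}|q|,\qquad\max_{K_{\theta'}}|q|\le C\|q\|_{(\theta)}.$$

**Corollary 1.** *For every convergent protocol,*
$$\theta^*=\inf\Big\{\theta\in(0,\tfrac12]:\ \limsup_k\max_{K_\theta}|q_k|^{1/k}\le1\Big\}.$$
*For a stationary protocol, the condition in braces holds exactly when $\chi$ has no zero in $\mathbb D\times K_\theta$.*

**The trade-off.** We can now state the main result.

**Theorem 2.** *Let $0<p<1$ and $0\le\theta\le1/2$.*

*(a) Every convergent protocol with $\theta^*\le\theta$ satisfies $1-r\le16\,p^{\kappa(\theta)}$.*

*(b) Algorithm 1 is a protocol with $\theta^*\le\theta$ and $1-r\ge p^{\kappa(\theta)}/30$.*

**Remark 1.** As $p\to0$, consensus time $O(p^{-\kappa})$ therefore costs the exponent
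$$\sin^2\!\Big(\frac\pi4\Big(\frac1\kappa-1\Big)\Big),\qquad\tfrac12\le\kappa\le1.$$
Full acceleration costs the full $\sqrt N$, and a subpolynomial error permits at most a 16-fold speedup over gossip. In between, time $p^{-3/5}$ costs $N^{1/4}$, while time $p^{-3/4}$ costs only about $N^{0.067}$.

**Memory.** The intermediate points require many buffers.

**Theorem 3.** *A convergent stationary protocol with memory $m$ and $\theta^*\le\theta<1/2$ satisfies*
$$1-r\le8p\Big(\frac5{1-2\theta}\Big)^{4m}.$$

For fixed $\theta\in(0,1/2)$, the optimal speed thus needs $m=\Omega(\log\frac1p)$. Algorithm 1 is within a factor $O(\log\log\frac1p)$ of this. With fixed memory, as in DMSGD, *any* unbounded speedup over gossip forces $\theta^*\to1/2$.

## 5. Results for DMSGD

The analysis in [1] requires a positive definite momentum matrix. To meet this condition for every $\omega$, we run DMSGD with the lazy matrix $(I+\Pi)/2$, where $\Pi\in\mathcal W$.

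**Theorem 4.** *This protocol is convergent for all $\beta\in[0,1)$ and $\omega\in[0,1]$.*

*(a) For every $\rho$, we have $\theta^*=0$ if and only if $1+\beta\le2(1-\beta)(1-\omega\beta)$.*

*(b) For fixed $\omega<1$, as $\beta\to1$,*
$$\lim_{\rho\to1}\theta^*=\tfrac12-(1+o(1))\sqrt{(1-\omega)(1-\beta)}.$$

*(c) For $\omega=1$ and $\rho\ge3/5$, we have $\theta^*\ge\frac12-\frac43(1-\beta)$.*

**Remark 2.** The threshold in (a) falls from $\beta=1/3$ at $\omega=0$ to $(5-\sqrt{17})/4\approx0.219$ at $\omega=1$. This supports the suggestion in [1] that small $\omega$ improves consensus. However, no $\omega$ prevents polynomial growth at the usual value $\beta=0.9$. With that value and $\omega=1$, the exponent exceeds $0.36$ even on networks of constant gap.

## 6. Conclusions and Future Work

The factor $\sqrt N$ in momentum-accelerated consensus can be replaced by $N^{\theta+o(1)}$ exactly when one accepts a consensus time of order $p^{-\kappa(\theta)}$.

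These results concern consensus error rather than convergence to a stationary point. The exponent is taken as $N\to\infty$ at fixed $p$, and the constants multiplying powers of $N$ may depend on $p$. The hard networks are weighted and dense. Bounded-degree networks, protocols tuned to $N$ and nonlinear protocols are not treated here. The $\log\log\frac1p$ gap in memory remains open.

## Supplementary Materials

### S.1 Proof for Proposition 1

By (1), $\mathcal E\le\sum_k\|q_k(\Pi)P\|_\infty$. Bounding the first $C\log N$ terms by $\Gamma$ and the rest by (2) gives the upper bound.

For the lower bound, choose $k$ and $\mathbf b\in\{\pm1\}^N$ with $\|q_k(\Pi)P\mathbf b\|_\infty=\Gamma$. If $\mathbf g_l=G\mathbf b$ for all $l\le k$, then
$$P(\mathbf x_{k+1}-\mathbf x_k)=-\alpha G\,q_k(\Pi)P\mathbf b .$$
Hence $P\mathbf x_k$ or $P\mathbf x_{k+1}$ has an entry of size at least $\alpha G\Gamma/2$.

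To realize these gradients, let $H$ be the Huber function, with $H'(x)=\max(-1,\min(1,x))$, and take $f_j(x)=G\,H(x+Db^j)$. For large $D$, its derivative equals $Gb^j$ along this finite trajectory. ∎

### S.2 Proof for Lemma 1

We use $\tanh as\ge a\tanh s$ and $\sinh as<a\sinh s$ for $s>0$.

(i) The support function of $E_\tau^\theta$ in the direction $e^{\mathrm i\varphi}$ is
$$H(\tau,\varphi)=\tau\sqrt{\cosh^2as-\sin^2\varphi}.$$
As a function of $\cosh s$, the quantity $\cosh as$ has derivative $a\sinh as/\sinh s$. This decreases in $s$, so the function is concave. The map $y\mapsto\sqrt{y^2-\sin^2\varphi}$ is increasing and concave for $y\ge1$.

Thus $H=\tau f(1/\tau)$ with $f$ concave, so $H$ is concave in $\tau$. It tends to $0$ as $\tau\to0$. Therefore $\mathcal C_\theta$ is compact and convex. So is $K_\theta$, the projection of its part with $\tau\le\rho$.

(ii) For $0<\tau\le\rho$, both semi-axes are less than 1 and strictly increase with $a$. They approach 1 if we take $s$ large and then $a$ close to 1.

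(iii) If $\cos\varphi=a$ and $0<\tau<1$, then $H^2=\tau^2(a^2+\sinh^2as)<a^2$. So $a\operatorname{Re}\lambda+\cos\gamma\,|\operatorname{Im}\lambda|<a$ on $K_\theta$, which is the sector condition.

For the other inclusion, let $K^1=\bigcup_{\tau\le1}E_\tau^\theta$. By (i), $K^1$ is compact and convex, and $\rho K^1\subset K_\theta$ because $(0,0)\in\mathcal C_\theta$. By symmetry, it suffices to compare the support functions of $\Lambda_\gamma$ and $K^1$ for $0\le\varphi\le\pi/2$.

Put $b=\cos\gamma$ and $\sigma=\sin\varphi$. The lens is the intersection of the two discs $|\lambda\pm\mathrm ib/a|\le1/a$. If $\sigma\le b$, its support is attained at the vertex $1\in K^1$. If $\sigma>b$, its support is at most $(1-b\sigma)/a$. In that case choose $\tau\in(0,1)$ with $b^2+a^2\tau^2=b/\sigma$. Then
$$\cosh^2as\ge\frac1{1-a^2\tanh^2s}=\frac\sigma b,\qquad H^2\ge\tau^2\Big(\frac\sigma b-\sigma^2\Big)=\frac{(1-b\sigma)^2}{a^2}.\qquad∎$$

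### S.3 Proof for Theorem 1 and Corollary 1

Put $a'=1-2\theta'$, so that $0<a'<a$.

**First inequality.** Let $\ell=1/\theta'>2$, and use normalized norms $|v|_\ell=(\frac1N\sum_j|v_j|^\ell)^{1/\ell}$. Take $v\in\mathbb C^N$ with mean zero and $|v|_\ell=1$. Define $v_j^*=\overline{v_j}|v_j|^{\ell-2}$, $u_j=|v_j|^{\ell/2}$ and
$$z=\frac1N\sum_{j,l}\pi_{jl}v_lv_j^*,\qquad\tau=\frac1N\sum_{j,l}\pi_{jl}u_ju_l.$$
The weights $\pi_{jl}(u_j^2+u_l^2)/(2N)$ sum to 1. By symmetry of $\Pi$, they express $(\tau,z)$ as a convex combination of the points
$$\frac{\big(2u_ju_l,\ v_lv_j^*+v_jv_l^*\big)}{u_j^2+u_l^2}=\frac{\big(1,\ \cosh(a's+\mathrm it)\big)}{\cosh s},\qquad e^s=\frac{u_j}{u_l},\quad t=\arg\frac{v_l}{v_j}.$$
A pair with one zero entry contributes $(0,0)$, and a pair with two has weight zero. All these points lie in $\mathcal C_{\theta'}$, so $(\tau,z)$ does too.

Let $\bar u$ be the mean of $u$. Assumption 1 gives $\tau\le\rho+\bar u^2$. If $\tau>\rho$, convexity gives $\rho z/\tau\in K_{\theta'}$. Since $|z|\le1$, in all cases
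$$\operatorname{dist}(z,K_{\theta'})\le\bar u^2/\rho .$$
Let $2\eta=\operatorname{dist}(\partial K_\theta,K_{\theta'})>0$, and take $\lambda\in\partial K_\theta$.

- If $\bar u^2\le\rho\eta$, Hölder's inequality gives $|(\lambda-\Pi)v|_\ell\ge|\lambda-z|\ge\eta$.
- Otherwise $|v|_{\ell/2}=\bar u^{2/\ell}\ge(\rho\eta)^{1/\ell}$. This implies $|v|_2\ge c(\rho,\eta,\ell)>0$, by monotonicity of norms if $\ell\le4$ and by interpolation between $2$ and $\ell$ if $\ell>4$. On mean-zero vectors, the spectrum of $\Pi$ lies in $[-\rho,\rho]\subset K_{\theta'}$. Hence $|(\lambda-\Pi)v|_\ell\ge|(\lambda-\Pi)v|_2\ge2\eta c$.

The resolvent on mean-zero vectors is therefore bounded on $\partial K_\theta$, uniformly over $\mathcal W$. Cauchy's formula on this convex curve gives
$$|q(\Pi)P\mathbf g|_\ell\le C\max_{K_\theta}|q|\;|P\mathbf g|_\ell .$$
The inequality follows from $\|\cdot\|_\infty\le N^{\theta'}|\cdot|_\ell$ and $|P\mathbf g|_\ell\le2\|\mathbf g\|_\infty$.

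**Second inequality: the networks.** For small $\tau$, we have $E_\tau^{\theta'}\subset E_\rho^{\theta'}$. It therefore suffices to treat $\tau=1/\cosh s$ in a compact interval $[\tau_0,\rho]$ with $\tau_0>0$. All constants below are uniform on this interval.

For $M\ge2$, form layers $l=1,\dots,M-1$, where layer $l$ has $y_l^2$ agents and
$$y_l=\Big\lceil e^{sl}+\frac\tau{1-\tau}\Big\rceil .$$
Let the symmetric matrix $S$ join each agent of layer $l$ to each agent of layer $l+1$ with weight $\tau/(2y_ly_{l+1})$. A row sum in layer $l$ is at most
$$\frac{\tau(y_{l-1}+y_{l+1})}{2y_l}\le\frac{e^{sl}+\tau/(1-\tau)}{y_l}\le1,$$
and is less than 1 in the last layer.

Let $U$ have as its orthonormal columns the layer indicators divided by $y_l$. Then $S=UTU^T$, where $T$ is $\tau/2$ times the adjacency matrix of the path on $M-1$ vertices. Hence $\|S\|_2\le\tau$. Set
$$d=\mathbf 1-S\mathbf 1,\qquad R=\frac{dd^T}{2\,\mathbf 1^Td},\qquad\Pi=\begin{pmatrix}S+R&R\\R&S+R\end{pmatrix}.$$
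This matrix is symmetric and doubly stochastic. It is a positive semidefinite rank-one perturbation of $\operatorname{diag}(S,S)$. By interlacing, its only eigenvalue outside $[-\tau,\tau]$ is a simple eigenvalue 1. Thus $\Pi\in\mathcal W$, with $N\le Ce^{2sM}$.

We have $\Pi(v,-v)=(Sv,-Sv)$. Take $v$ to be the indicator of the last layer, and read $q(\Pi)(v,-v)$ in the first layer. This gives
$$\frac{y_{M-1}}{y_1}\,|q(T)_{1,M-1}|\le N^\theta\|q\|_{(\theta)},\qquad\text{so}\qquad|q(T)_{1,M-1}|\le Ce^{-asM}\|q\|_{(\theta)}.\tag{5}$$

**Second inequality: recovering $q$.** Write the finite cosine expansion
$$F(t)=\sin^2t\;q(\tau\cos t)=\sum_{n\ge0}F_n\cos nt,$$
and put $\sigma_M=\sum_{j\ge1\text{ odd}}F_{jM}$. The eigenvalues of $T$ are $\tau\cos(\pi l/M)$, with eigenvectors $(\sqrt{2/M}\sin(\pi jl/M))_j$. Therefore
$$q(T)_{1,M-1}=-\frac1M\sum_{l=0}^{2M-1}(-1)^lF(\pi l/M)=-2\sigma_M .$$
Also $\sigma_1=(F(0)-F(\pi))/2=0$. Möbius inversion over the odd integers gives $F_n=\sum_{j\text{ odd}}\mu(j)\sigma_{jn}$ for $n\ge1$. By (5),
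$$|F_n|\le Ce^{-asn}\|q\|_{(\theta)}.$$
This also holds for $n=0$, because $F(0)=0$.

On the line $\operatorname{Im}t=a's$, it follows that $|F(t)|\le C\|q\|_{(\theta)}$, while $|\sin t|\ge\sinh a's$. Along this line, $\tau\cos t$ traces the boundary of $E_\tau^{\theta'}$. The maximum principle completes the proof. ∎

**Corollary 1.** The condition in braces holds at $1/2$, since $r<1$. If $\theta^*<\theta<\theta'<1/2$, the second inequality bounds the $q_k$ uniformly on $K_{\theta'}$. So the infimum is at most $\theta^*$.

Conversely, suppose the condition holds at $\theta<1/2$. For $\theta'\in(\theta,1/2)$ and $\eta>0$, the first inequality gives $\|q_k(\Pi)P\|_\infty\le CN^{\theta'}e^{\eta k}$. Use this for $k\le\log N/(2\log(1/r_1))$, and use (2) for larger $k$. Letting $\eta\to0$ and $\theta'\to\theta$ gives $\theta^*\le\theta$.

For a stationary protocol and a compact set $K$, (3) and Cauchy's estimates show that
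$$\limsup_k\max_K|q_k|^{1/k}\le1/R\iff\chi\ne0\text{ on }\{|w|<R\}\times K.\tag{6}$$
Take $R=1$. ∎

### S.4 Proof for Theorem 2

**Part (a).** By continuity of $\kappa$, we may assume that $\theta^*<\theta<1/2$ or that $\theta=1/2$. In both cases the $q_k$ are uniformly bounded on $\rho\Lambda_\gamma$. In the first case this follows from Theorem 1 and Lemma 1. In the second, the lens is $[-\rho,\rho]$. We may also assume $p<1/16$, since otherwise $16p^\kappa\ge1$.

Let $Z=(\lambda-\rho)/(\lambda+\rho)$. The exterior of $\rho\Lambda_\gamma$ is the sector $|\arg Z|<\pi-\gamma=\pi/(2\kappa)$. Its Green function with pole at infinity is
$$\mathcal G(\lambda)=\log\Big|\frac{1+Z^\kappa}{1-Z^\kappa}\Big|,$$
which we extend by zero on the lens. The Bernstein–Walsh inequality [16] bounds a polynomial of degree at most $k$ by $e^{k\mathcal G}$ times its maximum modulus on the lens. Thus $|q_k|\le Ce^{k\mathcal G}$.

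The point $\lambda=1$ corresponds to $Z_1=p/(2-p)\le p$. Put $Z=\zeta^2$, and regard $q_k$ as a holomorphic function on the half-disc $\operatorname{Re}\zeta>0$, $|\zeta|<2\sqrt{Z_1}$.

- On the diameter, $\lambda\in[-\rho,\rho]$. So $|q_k|\le Cr_1^k$ for any fixed $r_1\in(r,1)$.
- On the arc, $|Z|^\kappa\le\min(1/2,4p^\kappa)$. So $\mathcal G\le(2\log3)|Z|^\kappa\le8.8p^\kappa$.

The harmonic measure of the arc at $\zeta=\sqrt{Z_1}$ is $\frac4\pi\arctan\frac12<0.6$. Since $\log|q_k|$ is subharmonic,
$$\log|q_k(1)|\le C+k\big(0.4\log r_1+0.6\cdot8.8\,p^\kappa\big).$$
The left side has a finite limit. Hence $1-r_1\le\log(1/r_1)\le13.2p^\kappa$. Let $r_1\to r$.

**Part (b).** The zeros of $\chi(\cdot,1)$ are the simple zero $1$ and the points $1+e^{-lh}$. So $q_k(1)$ has a finite nonzero limit, and (4) defines a protocol.

Put $Q=Q_1/Q_2$. We examine zeros of $\chi$ with $|w|\le1+\varepsilon/20$ and $|\lambda|\le1$. Here $\operatorname{Re}u\ge-\varepsilon/20$, so $Q_2(u)\ne0$. Also, $u=1$ is never a zero. Every such zero therefore satisfies
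$$\psi(u):=\frac u{1-u^2}\,Q(u)=-\frac{1-\lambda}{10}.\tag{7}$$
By conjugation, we may assume $\operatorname{Im}u\ge0$.

*Step 1: $|u|<1$.* Suppose $|u|\ge1$. Then $\operatorname{Re}u\ge0$, since otherwise $|w|^2>2$. So $|u+c|$ increases with $c\ge0$, and telescoping gives $|Q|\ge|u+\varepsilon|/|u+1|\ge1/2$. Consequently
$$|\psi|=\frac{|u|\,|Q|}{|1+u|\,|w|}\ge\frac1{4|w|}>\frac15,$$
contradicting (7).

For $0<|u|<1$, the identity $u/(1-u^2)=(1/u-u)^{-1}$ shows that the real and imaginary parts of $u/(1-u^2)$ have the same signs as those of $u$.

*Step 2: the exponent.* For $t>0$, we have $\frac d{dy}\arg(\mathrm it+e^y)=-\frac12\operatorname{sech}(y-\log t)$. Hence
$$\arg Q(\mathrm it)=\frac12\int_0^{\delta'h}\sum_{l=1}^n\operatorname{sech}(y-lh-\log t)\,dy .$$
Poisson summation and $h\le1/\log L\le1$ give, for every real $y$,
$$\sum_{l\in\mathbb Z}\operatorname{sech}(y-lh)\le\frac\pi h\Big(1+2\sum_{j\ge1}\operatorname{sech}\frac{\pi^2j}h\Big)\le\frac\pi h\big(1+e^{-1/h}\big)\le\frac\pi h\Big(1+\frac1L\Big).$$
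Thus $0\le\arg Q(\mathrm it)\le\pi\delta/2$. The function $\arg Q$ is harmonic in the first quadrant and vanishes on the positive axis and at infinity. The same bounds therefore hold throughout the quadrant.

If $|w|<1$, then $\operatorname{Re}u>0$, and so
$$0\le\arg\psi\le\tfrac\pi2(1+\delta)=\pi-\gamma .$$
By Lemma 1(iii), (7) is impossible for $\lambda\in K_{\theta'}$ with $\theta<\theta'<1/2$. Once Step 3 establishes convergence, Corollary 1 gives $\theta^*\le\theta$. For $\theta=1/2$, this bound follows from (2).

*Step 3: the rate.* Let $\lambda\in[-\rho,\rho]$. The right side of (7) is then real and at most $-p/10$.

Suppose $\operatorname{Im}u>0$. Telescoping gives $0\le\arg Q<\arg(u+\varepsilon)$.

- If $\operatorname{Re}u\ge0$, then $\arg\frac u{1-u^2}\le\pi/2$ and $\arg(u+\varepsilon)<\pi/2$.
- If $\operatorname{Re}u<0$, then $\arg\frac u{1-u^2}<\arg u$, because $1-u^2$ lies in the open first quadrant. Also $\arg(u+\varepsilon)<\pi-\arg u$, because $\operatorname{Re}u>-\varepsilon/2$.

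In both cases $0<\arg\psi<\pi$, so (7) fails.

For $0\le u<1$, we have $\psi\ge0$. For $-\varepsilon/20\le u<0$, we have $0<Q(u)\le Q(0)=\varepsilon^{\delta'}$, and hence
$$|\psi|\le\frac{\varepsilon^{1+\delta'}}{20(1-1/400)}<\frac p{10}.$$
So there are no zeros, and (6) gives $1-r\ge\varepsilon/21$. Finally,
$$\frac1{1+\delta'}-\kappa=\frac{\delta'}{L(1+\delta)(1+\delta')}\le\frac1{4L}.$$
Thus $\varepsilon\ge e^{-1/4}p^\kappa$, and $1-r\ge p^\kappa/30$. ∎

### S.5 Proof for Theorem 3

Let $Y(w)=\chi(w,\rho)/\chi(w,-\rho)$. Since $\chi$ is affine in $\lambda$, the equality $Y(w)=(\lambda-\rho)/(\lambda+\rho)$ implies $\chi(w,\lambda)=0$. This has two consequences.

- By (6), $Y$ is holomorphic on $|w|<1/r$ and omits $(-\infty,0]$ there.
- By Corollary 1 and Lemma 1(iii), applied with $\theta'\downarrow\theta$, we have $|\arg Y|\le\pi-\gamma$ on $\mathbb D$.

Since $q_k(1)$ has a nonzero limit, $\chi(1,1)=0$. Hence $Y(1)=(1-\rho)/(1+\rho)\le p$, while $Y(0)=1$. In particular, $Y$ is nonconstant and $r>0$.

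We use the Schwarz–Pick lemma in the following form. If $f$ is a holomorphic self-map of the right half-plane and is real on the positive axis, then $|d\log f/d\log\xi|\le1$ for $\xi>0$.

Apply it first to $\sqrt Y$ in the variable $(1-rw)/(1+rw)$. Between $w=1$ and $w=r$, this variable changes by the factor $(1+r)^2/(1+r^2)\le2$. Therefore
$$Y(r)\le4p.\tag{8}$$

Apply it next to $Y^\kappa$ in the variable $\xi=(1-w)/(1+w)$. The slope $D(y)=d\log Y/dy$, where $y=\log\xi$, satisfies $D\le1+\delta$.

As a rational function of $\xi$, $Y$ has at most $2m$ finite zeros and poles $\xi_l$, counted with multiplicity. All lie in the open left half-plane. Each contributes $\pm\xi/(\xi-\xi_l)$ to $D$. Since $|\xi-\xi_l|\ge\max(\xi,|\xi_l|)$, this contribution is within $e_l(y)=\exp(-|y-\log|\xi_l||)$ of an integer. Thus $\operatorname{dist}(D,\mathbb Z)\le\sum_le_l$.

Since $D\le1+\delta<2$, treating $D\le3/2$ and $D>3/2$ separately gives
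$$D-1\le\min\Big\{1,\frac{\operatorname{dist}(D,\mathbb Z)}{1-\delta}\Big\}\le\sum_l\min\Big\{1,\frac{e_l}{1-\delta}\Big\}.$$
Each summand has integral $2\log\frac e{1-\delta}$ over $y\in\mathbb R$. Integrating in $y$ between $\xi=(1-r)/(1+r)$ and $\xi=1$, and using (8), we obtain
$$\frac{1-r}{1+r}\le4p\Big(\frac e{1-\delta}\Big)^{4m}.$$
The theorem follows because $1-\delta=2\gamma/\pi\ge2(1-2\theta)/\pi$ and $e\pi/2<5$. ∎

### S.6 Proof for Theorem 4

For an eigenvalue $\lambda'\in(0,1)$ of the lazy matrix, the characteristic polynomial is $z^2-(\lambda'+b)z+b$, with $b=\beta(\omega+(1-\omega)\lambda')\in[0,1)$. Its roots lie in $\mathbb D$, because $|\lambda'+b|<1+b$. Compactness gives $r<1$. Also $q_k(1)\to1/(1-\beta)$.

Put $c=\beta(1-\omega)$ and $\nu=(1-\lambda)/2$. Then
$$\chi=(1-w)(1-\beta w)+\nu w(1+c(1-w)).$$
Its zeros with $|w|\le1$ are the solutions of
$$\nu=\Psi(w):=-\frac{(1-w)(1-\beta w)}{w(1+c(1-w))}.$$

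**Part (a).** By Corollary 1 and Lemma 1(ii), $\theta^*=0$ exactly when $\chi$ has no zero in $\mathbb D\times\mathbb D$. The condition $|\lambda|<1$ is equivalent to $\operatorname{Re}(1/\nu)>1$. So $\theta^*=0$ exactly when $\operatorname{Re}(1/\Psi)\le1$ on $\mathbb D$. Now
$$\frac1\Psi=\frac1{1-\beta}\cdot\frac{-w}{1-w}+\Big(\frac\beta{1-\beta}-c\Big)\frac w{1-\beta w},$$
and both coefficients are nonnegative. The real parts of the two fractions in $w$ have suprema $1/2$ and $1/(1-\beta)$. Both are approached as $w\to1$ sufficiently close to the unit circle. Hence
$$\sup_{\mathbb D}\operatorname{Re}\frac1\Psi=\frac{1+\beta-2c(1-\beta)}{2(1-\beta)^2}.$$
This is at most 1 exactly under the stated condition.

**Part (b).** The limit in $\rho$ exists because $\mathcal W$ grows with $\rho$. At $w=(1-\mathrm it)/(1+\mathrm it)$, with $t>0$,
$$\Psi=\frac{2t\big((1+\beta)t-\mathrm i(1-\beta)\big)}{(1-\mathrm it)(1+\mathrm it(1+2c))},$$
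$$\Phi(t):=|\arg\Psi|=\arctan\frac{1-\beta}{(1+\beta)t}+\arctan\frac{2ct}{1+(1+2c)t^2}.$$
Let $\Phi_0=2\sqrt{(1-\omega)(1-\beta)}$.

For the lower bound, take $t^2=(1-\beta)/(4(1-\omega))$. As $\beta\to1$, we have $\Phi\sim\Phi_0$ and $\Psi\to0$. The point $\lambda=1-2\Psi$ then satisfies
$$\Big|\arg\frac{1-\lambda}{1+\lambda}\Big|=\Big|\arg\frac\Psi{1-\Psi}\Big|\sim\Phi_0 .$$
If $\gamma$ exceeds this angle, $\lambda$ is interior to $\rho\Lambda_\gamma\subset K_\theta$ for $\rho$ near 1. Moving $w$ slightly into $\mathbb D$ gives a zero in $\mathbb D\times K_\theta$. Hence $\lim_{\rho\to1}\theta^*\ge\frac12-(1+o(1))\Phi_0/2$.

For the upper bound, note that $|\Psi|\ge\frac43t^2/(1+t^2)$, while $0<|\nu|<1$ on $K_\theta$. Up to conjugation, a zero on the unit circle therefore has $0<t\le\sqrt3$. The minimum of $\Phi$ on this range tends to zero as $\beta\to1$. Both arctangents then tend to zero at the minimizer, which forces $t\to0$ there. The AM–GM inequality now gives $\min\Phi\sim\Phi_0$.

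Take $\gamma=\min\Phi$. By Lemma 1(iii), no $\lambda\in K_\theta$ gives a zero on the unit circle. The number of zeros in $\mathbb D$ is therefore constant on the connected set $K_\theta$, and it is zero at $\lambda=0$. Thus $\theta^*\le(1-\sin\gamma)/2$ for every $\rho$.

**Part (c).** Here $c=0$, and
$$\Psi(e^{\mathrm it})=(1+\beta)(1-\cos t)+\mathrm i(1-\beta)\sin t.$$
Choose $\cos t=1-\frac1{2(1+\beta)}\ge\frac12$. Then $\lambda=1-2\Psi$ is purely imaginary, with $|\lambda|\le\sqrt3(1-\beta)$.

The ellipse $E^\theta_{3/5}\subset K_\theta$ has minor semi-axis $\frac35\sinh(a\log3)>0.65a$. If $0<\theta<\frac12-\frac43(1-\beta)$, this exceeds $|\lambda|$. Moving $w$ slightly into $\mathbb D$ again gives a zero in $\mathbb D\times K_\theta$, so $\theta^*\ge\theta$. ∎
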